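# Identifying Mixtures of Multinomial Logits from Hard Labels and from Rankings of Non-Hard-Labeled Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels come from a population with several latent types, the standard model is a mixture of $k$ multinomial logits over $m$ classes. A respondent may give a hard label only, or may also rank the other classes, which yields a mixture of Plackett–Luce models. *How much ranking information determines the mixture?* And *can hard labels replace it if the candidate classes are varied?* We answer both questions by separating the probability of the hard-labeled class from the distribution over the other classes. First, we prove that top-$\ell$ rankings determine every $k$-mixture if and only if $\ell\ge 2k-1$. In particular, Plackett–Luce mixtures are identifiable if and only if $m\ge 2k$, which settles a problem left open by Zhao, Piech and Xia (2016). Second, we prove that hard labels determine every $k$-mixture for all large $m$ if and only if $k\le5$. In that range, candidate sets of size up to $2k$ are necessary and sufficient. For $k\ge6$, identifiability fails for every $m$, but for large $m$ it fails only at mixtures in which four components are proportional outside fewer than $(2k-1)^2$ classes.

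## 1 Introduction

An annotator or customer who selects one class from a set of candidates, called a *slate*, is commonly described by a multinomial logit [1]. Each class has a positive weight and is selected with probability proportional to that weight. Repeating the selection among the remaining classes gives the Plackett–Luce ranking model [2]. Real populations are heterogeneous, so applications use mixtures of these models, which can approximate general random utility models [3].

The components of a fitted mixture are interpreted as types of respondents. This is justified only if the mixture is *identifiable*, that is, determined by the distribution of the observations. To the best of our knowledge, guarantees covering all mixtures have been available only for two components. We consider two questions.

**RQ1: How many classes must be ranked to identify a mixture of $k$ components?**
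Zhao, Piech and Xia [4] showed that even full rankings fail when $m\le 2k-1$, and that this bound is tight for $k=2$. Its tightness for $k\ge3$ was left open. The corresponding bounds for partial rankings [5] were also matched only for $k=2$.

**RQ2: Do hard labels on different slates identify the mixture?**
For two components, slates of size at most four suffice [5], and further results are given in [6, 7, 8]. For general $k$, slates of size $2k$ are necessary [5]. It was not known whether any slate size and any number of classes are sufficient.

Our starting point is an idea that Sugiyama and Uchida [9] used to construct soft labels. Seen from the vertex of the simplex that represents a hard label, a distribution has two separate coordinates. Its *direction* is the distribution over the non-hard-labeled classes, and its *step size* is fixed by the probability of the hard label. We apply this separation to the components of a mixture.

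**Answer for RQ1.**
In Section 4.1, we show that a ranking gives two views of the same direction, one weighted by the probability of the hard label and one unweighted. Comparing them eliminates a component, and induction shows that any $\ell+1$ distinct top-$\ell$ distributions are linearly independent. Hence the hard label together with the next $2k-2$ classes identifies every $k$-mixture, and no shorter list does.

**Answer for RQ2.**
In Section 4.2, we show that hard labels separate components with different proportions on a suitable large set of classes. Components that share these proportions differ only in the weights of a few classes, and recovering those weights is a problem of discrete tomography. We determine its smallest ambiguous instance, which has four components on one side and six on the other. Thus, when $m>(2k-1)^2$, the answer is positive for $k\le5$. For $k\ge6$ it is negative for every $m$.

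Section 5 gives the ambiguous instance explicitly.

## 2 Related Work

### 2.1 Identifying Mixtures from Rankings

Besides the results above, Zhao, Piech and Xia [4] proved generic identifiability when $k\le\lfloor (m-2)/2\rfloor!$. A generic result excludes a null set of parameters, so it gives no guarantee for a particular mixture, such as one with tied weights. Zhao and Xia [5] proved that top-$\ell$ rankings combined with rankings of slates of size $s$ fail when $\ell+s\le2k-1$. For $k=2$, they showed that top-3 rankings suffice, as do rankings of slates of size four. We obtain the exact threshold for each of these two kinds of data and every $k$.

### 2.2 Identifying Mixtures from Hard Labels

Chierichetti, Kumar and Tomkins [6] showed that a uniform mixture of two multinomial logits can be learned from slates of sizes two and three. Tang [7] and Zhang et al. [8] proved generic identifiability results for two components with unequal weights. Our results allow any number of components and arbitrary unknown mixing weights.

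### 2.3 Origins of the Techniques

The separation into direction and step size follows Lemma 4.2 and Theorem 4.3 of [9], which does not consider latent types or identifiability. The underlying invariance of proportions is Luce's choice axiom [1].

The threshold $2k-1$ is known for repeated *independent* labels from one type [10, 11], and eliminating a component by a vanishing linear factor is a standard device in that setting. A ranking samples without replacement, so its probabilities are not moments of the mixture, and those results do not apply directly.

Signed point sets with vanishing line sums are the switching components of discrete tomography. Their description by polynomials is developed in [12]. Our problem adds a condition on first moments.

## 3 Formulation

Let $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and let $\Delta$ be the set of strictly positive distributions on $\mathcal Y$. We write $\mathcal M_k$ for the set of probability measures on $\Delta$ with at most $k$ atoms. The atoms of $G\in\mathcal M_k$ are its *components*.

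For each observation, a new $p$ is drawn from $G$ and is not revealed. We consider three kinds of observation.

1. *Hard labels on slates of size at most $s$.* For each nonempty $S\subseteq\mathcal Y$ with $|S|\le s$, the label $y\in S$ has probability $p(y|S):=p(y)/p(S)$.

2. *Top-$\ell$ rankings*, where $1\le\ell\le m-1$. A list of distinct classes has probability
$$
R^\ell_p(y_1,\dots,y_\ell):=\prod_{i=1}^{\ell}\frac{p(y_i)}{1-p(y_1)-\dots-p(y_{i-1})}.
$$
Here $y_1$ is the hard label. The case $\ell=m-1$ is a full ranking.

3. *$s$-way rankings*, where $2\le s\le m$. For each $S$ with $|S|=s$, a full ranking of $S$ is generated from $p(\cdot|S)$.

We say that $\mathcal M_k$ is *identifiable* from a kind of observation if the $G$-averages of these probabilities determine $G$ within $\mathcal M_k$. For distinct $G,G'\in\mathcal M_k$, we always write
$$
G-G'=\sum_{r=1}^n c_r\,\delta_{p_r},\qquad 2\le n\le 2k, \tag{1}
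$$
with distinct $p_r$ and nonzero $c_r$. If $c_r>0$, then $p_r$ is a component of $G$. If $c_r<0$, it is a component of $G'$.

Finally, let $e_y$ be the deterministic distribution on $y$, and let $p_{\ne y}:=p(\cdot|\mathcal Y\setminus\{y\})$. Then
$$
p=p(y)\,e_y+(1-p(y))\,p_{\ne y}. \tag{2}
$$
We call $p_{\neq y}$ the *direction of $p$ from $y$*.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 answer RQ1 and RQ2, respectively. Both arguments group the components in Eq. (1) by their proportions on a subset of the classes.

### 4.1 Identifiability from Rankings

We first describe how a ranking depends on the two coordinates in Eq. (2). The proof is in Appendix A.1.

**Lemma 4.1.** *Let $2\le\ell\le m-1$ and $y\in\mathcal Y$, and let $\tau$ be a list of $\ell-1$ distinct classes other than $y$. For a top-$\ell$ ranking $\sigma$, let $\sigma_{\ne y}$ be the list of its first $\ell-1$ entries other than $y$. Then*
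$$
R_p^\ell(y,\tau)=p(y)\,R^{\ell-1}_{p_{\ne y}}(\tau), \tag{3}
$$
$$
\sum_{\sigma:\ \sigma_{\ne y}=\tau}R_p^\ell(\sigma)=R^{\ell-1}_{p_{\ne y}}(\tau). \tag{4}
$$
*Moreover, if distinct $p,q\in\Delta$ have the same direction from $y$, then they differ at every class, and they have different directions from every other class.*

A linear combination of Eqs. (3) and (4) can remove any chosen component at the cost of one position in the list. The obstacle to induction is that different components may have the same direction. The last assertion of the lemma limits how often this occurs, and leads to the following theorem, proved in Appendix A.2.

**Theorem 4.2.** *Let $1\le\ell\le m-1$ and $n\le\ell+1$. For any distinct $p_1,\dots,p_n\in\Delta$, the distributions $R^\ell_{p_1},\dots,R^\ell_{p_n}$ are linearly independent.*

The matching negative result is due to [4, 5]. It uses components with a common direction and different step sizes. Appendix A.3 includes a short proof for completeness.

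**Lemma 4.3** ([4, 5]). *$\mathcal M_k$ is not identifiable from top-$\ell$ rankings if $\ell\le2k-2$. If $s\le2k-1$, it is identifiable neither from $s$-way rankings nor from hard labels on slates of size at most $s$.*

Together, these results give the exact thresholds, as shown in Appendix A.4.

**Corollary 4.4.** *For every $k\ge1$, the class $\mathcal M_k$ is identifiable*

* *from full rankings if and only if $m\ge2k$;*
* *from top-$\ell$ rankings if and only if $\ell\ge2k-1$;*
* *from $s$-way rankings if and only if $s\ge2k$.*

No separation or genericity condition is required, and the length of the list does not grow with the number of classes.

### 4.2 Identifiability from Hard Labels

Hard labels on different slates come from different respondents, so the elimination above cannot be iterated. We instead identify the configurations that slates fail to detect.

Let $t\ge2$. We call a finitely supported signed measure $\mu$ on $\mathbb R^t$ *balanced* if it satisfies the following conditions.

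* **(B1)** Every line parallel to a coordinate axis has total mass zero.
* **(B2)** On every hyperplane $H_v=\{x:x_1+\dots+x_t=v\}$, both $\mu(H_v)=0$ and $\int_{H_v}x\,d\mu=0$.

When there are enough classes, every ambiguity contains such a measure. The proof is in Appendix B.2.

**Lemma 4.5.** *Let $m>(2k-1)^2$. Suppose that distinct $G,G'\in\mathcal M_k$ give the same hard-label probabilities on all slates of size at most $2k$. In the notation of Eq. (1), there are a set $C\subseteq\{1,\dots,n\}$, a set $X\subseteq\mathcal Y$ with $|\mathcal Y\setminus X|<(2k-1)^2$, an integer $t\ge2$, and points $x^{(r)}\in\mathbb R^t$ for $r\in C$, such that:*

1. *the distribution $p_r(\cdot|X)$ is the same for all $r\in C$;*
2. *the measure $\sum_{r\in C}c_r\delta_{x^{(r)}}$ is nonzero and balanced.*

The first property says that the components in $C$ share a direction, now seen from a face of the simplex. The coordinates of $x^{(r)}$ are relative weights of classes outside $X$, and they play the role of step sizes. The next lemma, proved in Appendix B.3, shows that a balanced measure cannot be too small.

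**Lemma 4.6.** *A nonzero balanced measure has at least four atoms of each sign, and at least six atoms of one sign.*

Both numbers are attained in Section 5. We obtain the following theorem, proved in Appendix B.4.

**Theorem 4.7.**

*(a) Let $k\le5$ and $m>(2k-1)^2$. Then $\mathcal M_k$ is identifiable from hard labels on slates of size at most $s$ if and only if $s\ge2k$.*

*(b) Let $k\ge6$. For every $m\ge2$, the class $\mathcal M_k$ is not identifiable from hard labels, even on all slates.*

*(c) Let $k$ be arbitrary and $m>(2k-1)^2$. Hard labels on slates of size at most $2k$ determine $G$ within $\mathcal M_k$, unless four components of $G$ induce the same distribution on a set that omits fewer than $(2k-1)^2$ classes.*

The condition in (c) concerns only the true mixture and places no restriction on its competitor. It holds, for example, if no two components have the same odds on any pair of classes. Part (b) and Corollary 4.4 show what is gained by ranking the non-hard-labeled classes. For $k\ge6$ and $m\ge2k$, lists of length $2k-1$ on a single slate identify every mixture, whereas hard labels on all slates do not.

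## 5 Example

**Construction.** Let $m\ge3$, and let $q_{a,b}\in\Delta$ be proportional to $(a,b,1,\dots,1)$. Define $G_+$ and $G_-$ by giving weight $1/6$ to $q_{a,b}$ for each entry $(a,b)$ in the corresponding column.

| $a+b$ | $G_+$ | $G_-$ |
|---|---|---|
| 4 | $(1,3),\ (3,1)$ | $(2,2),\ (2,2)$ |
| 5 | $(2,3),\ (3,2)$ | $(1,4),\ (4,1)$ |
| 6 | $(2,4),\ (4,2)$ | $(3,3),\ (3,3)$ |

Thus $G_+$ has six components and $G_-$ has four, with none in common. The entries are the exponents of the positive and negative terms of $z_1z_2(z_1-1)(z_2-1)(z_1-z_2)^2$. Appendix B.4 verifies that the two mixtures agree on every slate.

**Results.** The following are exact probabilities for $m=4$. The last row shows a ranking that separates the mixtures.

| Event | $G_+$ | $G_-$ |
|---|---|---|
| Label 1 on $\{1,3\}$ | $31/45$ | $31/45$ |
| Label 1 on $\{1,2,3\}$ | $523/1260$ | $523/1260$ |
| Label 1 on $\{1,2,3,4\}$ | $179/504$ | $179/504$ |
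| Ranking $(1,3,2,4)$ | $1710/30240$ | $1703/30240$ |

## 6 Conclusion

We studied mixtures of multinomial logits by separating each component into a direction and a step size. For rankings, this gave the exact identifiability thresholds for every number of components. For hard labels, it showed that five is the largest number of components for which a sufficiently large set of classes guarantees identifiability. It also gave an explicit sufficient condition for identifying any larger mixture.

## Appendix A Proof of Section 4.1

### A.1 Proof of Lemma 4.1

Equation (3) follows from the definition of $R^\ell_p$.

For Eq. (4), give each class $y'$ an independent exponential variable of rate $p(y')$, and sort the classes by increasing value. By memorylessness, the first $\ell$ classes have distribution $R_p^\ell$. The order of the classes other than $y$ depends only on their own variables, whose rates are proportional to $p_{\ne y}$. The first $\ell-1$ of these classes always lie among the first $\ell$ overall. This proves Eq. (4).

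Finally, suppose that $p\ne q$ and $p_{\ne y}=q_{\ne y}$. By Eq. (2),
$$
p-q=(p(y)-q(y))\,(e_y-p_{\ne y}).
$$
Hence every entry of $p-q$ is nonzero, and the entry at $y$ has the opposite sign to all the others. Since $m\ge3$, at most one class has this property. ∎

### A.2 Proof of Theorem 4.2

We use induction on $\ell$, for all $m\ge\ell+1$ simultaneously. For $\ell=1$, we have $R_p^1=p$, and two distinct probability vectors are linearly independent.

Let $\ell\ge2$, and suppose that $\sum_r c_rR^\ell_{p_r}=0$ is a nontrivial relation. After discarding zero terms, we may assume that all $c_r$ are nonzero and $2\le n\le\ell+1$. Call a class $y$ *active* if $p_1(y),\dots,p_n(y)$ are not all equal. At least one class is active.

We claim that for each active $y$, some $p_{r(y)}$ with $r(y)\ne1$ has the same direction from $y$ as $p_1$. Choose $r'$ with $p_{r'}(y)\ne p_1(y)$. Applying Eqs. (3) and (4) to the relation gives
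$$
\sum_r c_r\,p_r(y)\,R^{\ell-1}_{(p_r)_{\ne y}}=0,\qquad
\sum_r c_r\,R^{\ell-1}_{(p_r)_{\ne y}}=0 .
$$
Subtracting $p_{r'}(y)$ times the second identity from the first, we obtain
$$
\sum_{r\ne r'}c_r\,\big(p_r(y)-p_{r'}(y)\big)\,R^{\ell-1}_{(p_r)_{\ne y}}=0. \tag{5}
$$
This is a relation among at most $\ell$ top-$(\ell-1)$ distributions on $m-1\ge\ell$ classes. By the induction hypothesis, the coefficients belonging to each direction sum to zero. The coefficient with $r=1$ is nonzero, so another index has the same direction. This proves the claim.

Apply the claim to one active class $y$. By Lemma 4.1, $p_1$ and $p_{r(y)}$ differ at every class, so every class is active. Thus $r(y)$ is defined for all $m$ classes. By Lemma 4.1 again, these $m$ indices are distinct. None equals $1$, so $n\ge m+1\ge\ell+2$, a contradiction. ∎

### A.3 Proof of Lemma 4.3

For $x>0$, let $q_x\in\Delta$ be proportional to $(x,1,\dots,1)$. Put $D(x)=\prod_{i=1}^{\ell}(x+m-i)$ for top-$\ell$ rankings, and $D(x)=\prod_{i=1}^{s-1}(x+i)$ for the other two kinds of observation. In each case, $\deg D\le2k-2$.

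By the definitions in Section 3, every observed probability under $q_x$ has the form $N(x)/D(x)$ for a polynomial $N$. It stays bounded as $x\to\infty$, so $\deg N\le2k-2$. Define
$$
c_x=(-1)^x\binom{2k-1}{x-1}D(x),\qquad x=1,\dots,2k.
$$
A finite difference of order $2k-1$ annihilates $N$, so $\sum_x c_xN(x)/D(x)=0$. Taking $N=D$ also gives $\sum_xc_x=0$. The positive and negative parts of $\sum_xc_x\delta_{q_x}$ therefore have equal mass, and each has $k$ atoms. After normalization, they are distinct elements of $\mathcal M_k$ with the same observed probabilities. ∎

### A.4 Proof of Corollary 4.4

Necessity follows from Lemma 4.3. For sufficiency, suppose that distinct $G,G'$ give the same observed probabilities, and use Eq. (1).

For top-$\ell$ rankings with $\ell\ge2k-1$, we have $\sum_rc_rR^\ell_{p_r}=0$ and $n\le\ell+1$. This contradicts Theorem 4.2. Full rankings are the case $\ell=m-1$.

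For $s$-way rankings with $s\ge2k$, choose for each $r\ge2$ a class $y_r$ such that
$$
p_r(y_r)/p_r(1)\ne p_1(y_r)/p_1(1).
$$
Extend $\{1,y_2,\dots,y_n\}$ to a slate $S$ of size $s$. Then $p_1(\cdot|S)$ differs from every other $p_r(\cdot|S)$. After collecting equal restrictions, Theorem 4.2 on $S$ with $\ell=s-1$ gives $c_1=0$, a contradiction. ∎

## Appendix B Proof of Section 4.2

### B.1 Preparation for Proof of Lemma 4.5

We use the Rado–Horn theorem [13, 14]: a finite indexed family of vectors can be partitioned into $d$ linearly independent subfamilies if and only if $|A|\le d\operatorname{rk}A$ for every subfamily $A$. Here $\operatorname{rk}A$ is the dimension of its span.

**Lemma B.1.** *Let $(a_y)_{y\in\mathcal Y}$ be nonzero vectors of total rank at most $d$, and let $m>d^2$. There are a nonzero subspace $W$ and disjoint sets $B_1,\dots,B_d\subseteq\mathcal Y$ such that each $B_i$ indexes a basis of $W$, and $a_y\notin W$ for fewer than $d^2$ classes $y$.*

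*Proof.* Call $A\subseteq\mathcal Y$ *dense* if it contains $d$ disjoint subsets, each with the same span as $A$.

First, every set of at least $d^2$ classes contains a nonempty dense set. Indeed, it contains an inclusion-minimal nonempty set $A$ with $|A|\ge d\operatorname{rk}A$. Equality holds, since otherwise an element could be deleted. By minimality, all subsets of $A$ satisfy the Rado–Horn condition. Thus $A$ splits into $d$ independent sets. Each has at most $\operatorname{rk}A$ elements, so each is a basis of the span of $A$.

Second, the union of two dense sets $A,A'$ is dense. If $A_i\subseteq A$ and $A_i'\subseteq A'$ are the spanning subsets, then the sets $A_i\cup(A_i'\setminus A)$ are disjoint. Each has the span of $A\cup A'$, because the vectors indexed by $A_i'\cap A$ lie in the span of $A_i$.

Hence there is a largest dense set. It is nonempty, and its complement has fewer than $d^2$ elements. Let $W$ be its span, and choose a basis inside each of its $d$ spanning subsets. ∎

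**Lemma B.2.** *In the setting of Lemma B.1, let $B=B_1\cup\dots\cup B_d$, and let $f$ be a polynomial on $W$ of degree at most $h$, where $0\le h\le d$. If $f(\sum_{y\in A}a_y)=0$ for every $A\subseteq B$ with $|A|\le h$, then $f=0$.*

*Proof.* Suppose that $f\ne0$. Since $f(0)=0$, its degree $h'$ is at least one. Write its leading homogeneous part as $F(w,\dots,w)$, where $F$ is symmetric and $h'$-linear. For any $y_i\in B_i$, $1\le i\le h'$, polarization gives
$$
h'!\,F(a_{y_1},\dots,a_{y_{h'}})=\sum_{I\subseteq\{1,\dots,h'\}}(-1)^{h'-|I|}f\Big(\sum_{i\in I}a_{y_i}\Big)=0 .
$$
Each $B_i$ indexes a basis, so $F=0$, a contradiction. ∎

### B.2 Proof of Lemma 4.5

By assumption,
$$
\sum_{r=1}^n c_r\frac{p_r(y)}{p_r(S)}=0\qquad\text{whenever }y\in S\text{ and }|S|\le2k. \tag{6}
$$

*Step 1: grouping by direction.* Let $d=2k-1$ and $a_y=(p_1(y),\dots,p_n(y))\in\mathbb R^n$. These vectors have rank at most $n-1\le d$. Otherwise, some slate $S$ of size $n$ would index a basis of $\mathbb R^n$, and Eq. (6) would make the nonzero vector $(c_r/p_r(S))_r$ orthogonal to that basis.

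Take $W$ and $B_1,\dots,B_d$ from Lemma B.1. Put $B=\bigcup_iB_i$ and $X=\{y:a_y\in W\}$. Then $|\mathcal Y\setminus X|<d^2$ and $|B|\le d^2<m$.

Fix $y_0\in B$ and let $\theta_r=p_r/p_r(y_0)$. From now on, we replace $a_y$ by $(\theta_r(y))_r$, and $W$ by its image under this invertible rescaling of coordinates. The sets $B_i$ and $X$ keep their properties, and Eq. (6) holds with $\theta_r$ in place of $p_r$.

Let $L_r$ be the restriction to $W$ of the $r$-th coordinate function. Then $L_r(a_y)=\theta_r(y)$ for $y\in X$, and in particular $L_r(a_{y_0})=1$. Partition the indices into groups $C$ with a common form $L_r=L_C$. Within a group, the vectors $\theta_r$ agree on $X$, so every group has the first required property. Since $B\subseteq X$, the vectors in a group have distinct restrictions to $\mathcal Y\setminus B$.

*Step 2: choosing the coordinates.* For nonempty $J\subseteq\mathcal Y\setminus B$, define a signed measure on $\mathbb R^J$ by
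$$
\mu_{C,J}=\sum_{r\in C}c_r\,\delta_{\theta_r|_J}.
$$
It is nonzero when $J=\mathcal Y\setminus B$. Choose a nonempty $J$ of the smallest size $t$ such that $\mu_{C,J}\neq0$ for at least one group. For $j\in J$, define on $W$
$$
g_j(w)=\sum_{r=1}^n\frac{c_r\,\theta_r(j)}{\theta_r(J)+L_r(w)},\qquad
f_j(w)=g_j(w)\prod_{r=1}^n\big(\theta_r(J)+L_r(w)\big),
$$
where $\theta_r(J)=\sum_{y\in J}\theta_r(y)$. The function $f_j$ is a polynomial.

*Step 3: the polynomial $f_j$ vanishes.* The set of $w\in W$ with all $L_r(w)>0$ is open and contains $a_{y_0}$. For such $w$ and large $z>0$,
$$
g_j(zw)=\sum_{i\ge0}\frac{(-1)^i}{z^{i+1}}\sum_C\frac{1}{L_C(w)^{i+1}}\sum_{r\in C}c_r\,\theta_r(j)\,\theta_r(J)^i .
$$
If $i\le t-2$, each monomial in the expansion of $\theta_r(j)\theta_r(J)^i$ involves between $1$ and $t-1$ coordinates. The innermost sum is then zero by the minimality of $t$. Hence $g_j(zw)=O(z^{-t})$ and $f_j(zw)=O(z^{n-t})$. Every homogeneous part of $f_j$ of degree greater than $n-t$ therefore vanishes on a nonempty open set, and so is zero.

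If $t>n$, this already gives $f_j=0$. Otherwise, let $A\subseteq B$ with $|A|\le n-t$. The slate $J\cup A$ has size at most $n\le2k$, so Eq. (6) gives
$$
g_j\Big(\sum_{y\in A}a_y\Big)=\sum_rc_r\frac{\theta_r(j)}{\theta_r(J\cup A)}=0 .
$$
Since $n-t\le d$, Lemma B.2 gives $f_j=0$. In both cases, $g_j$ is zero as a rational function.

*Step 4: reading off the poles.* The affine functions $v+L_C$, for distinct pairs $(C,v)$, are nonconstant. They are pairwise nonproportional because $L_C(a_{y_0})=1$. Hence the reciprocals of any finitely many of them are linearly independent. To see this, multiply a linear relation by one of the functions, and approach a point of its zero hyperplane that lies on none of the other hyperplanes.

Thus $g_j=0$ implies, for every group $C$, every $v>0$ and every $j\in J$,
$$
\sum_{r\in C:\ \theta_r(J)=v}c_r\,\theta_r(j)=0. \tag{7}
$$
Summing over $j\in J$ and dividing by $v$, we also obtain
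$$
\sum_{r\in C:\ \theta_r(J)=v}c_r=0. \tag{8}
$$

Choose $C$ with $\mu_{C,J}\ne0$. If $t=1$, Eq. (8) says that this measure is zero, so $t\ge2$. Equations (7) and (8) give (B2). By the minimality of $t$, the projection of $\mu_{C,J}$ that omits any one coordinate is zero, which is (B1). Taking $x^{(r)}=\theta_r|_J$ completes the proof. ∎

### B.3 Proof of Lemma 4.6

Let $\mu\ne0$ be balanced on $\mathbb R^t$. Call the set of atoms on a hyperplane $H_v$ a *level* if it is nonempty. By (B2), each level contains atoms of both signs. Each level also has at least three atoms, since two distinct points with opposite masses have a nonzero first moment.

*There are at least $t+1$ levels.* Let $\xi^0$ be the largest atom in the lexicographic order that compares coordinate $t$ first, then $t-1$, and so on. For $i=1,\dots,t$, condition (B1) gives an atom $\xi^i$ that differs from $\xi^{i-1}$ exactly in coordinate $i$. The atom $\xi^i$ agrees with $\xi^0$ in coordinates $i+1,\dots,t$. By maximality, its $i$-th coordinate is smaller than $\xi^0_i=\xi^{i-1}_i$. Hence the coordinate sums of $\xi^0,\dots,\xi^t$ strictly decrease.

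*There are at least four atoms of each sign.* Since $t\ge2$, each function $x_i^2$ is constant along some coordinate direction. Thus (B1) gives $\int\|x\|^2d\mu=0$.

Suppose that every level had exactly one positive atom. By (B2), that atom would be the barycenter of the negative atoms on its level. Strict convexity would give $\int\|x\|^2d\mu<0$, a contradiction. So some level has two positive atoms. As there are at least three levels, there are at least four positive atoms. The same argument applies to $-\mu$.

*There are at least six atoms of one sign.* This is immediate if there are at least eleven atoms, so assume that there are at most ten. Then there are exactly three levels, $t=2$, and at least two of the levels have exactly three atoms.

Let the coordinate sums of the levels be $v_1<v_2<v_3$. For $z>0$, put
$$
u_i(z)=\sum_{x\in H_{v_i}}\mu(\{x\})\,z^{x_1}.
$$
Distinct atoms on one level give distinct exponents. Applying (B1) in the two coordinate directions gives
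$$
u_1+u_2+u_3=0,\qquad z^{-v_1}u_1+z^{-v_2}u_2+z^{-v_3}u_3=0 .
$$
Eliminating $u_2$, we obtain
$$
(z^{v_2-v_1}-1)\,u_1(z)=(1-z^{v_2-v_3})\,u_3(z). \tag{9}
$$
Compare the terms of lowest exponent in Eq. (9), and then those of highest exponent. It follows that the leftmost atoms of levels 1 and 3 have equal masses, and so do their rightmost atoms.

One of these two outer levels has exactly three atoms. By (B2), after replacing $\mu$ by $-\mu$ if necessary, their masses from left to right are
$$
\alpha,\quad-(\alpha+\beta),\quad\beta,\qquad\text{with }\alpha,\beta>0 .
$$
The end atoms of the other outer level then also have masses $\alpha$ and $\beta$. If that level has a third positive atom, there are at least $2+3+1=6$ positive atoms in total.

Otherwise, consider the two axis-parallel lines through the atom of mass $-(\alpha+\beta)$. Each meets the other outer level in mass at most $\max(\alpha,\beta)<\alpha+\beta$. By (B1), each must contain a positive atom of the middle level. These two atoms are distinct, because the lines meet only at the negative atom. Hence there are at least $2+2+2=6$ positive atoms. ∎

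### B.4 Proof of Theorem 4.7

*Parts (a) and (c).* Suppose that distinct $G,G'\in\mathcal M_k$ agree on all slates of size at most $2k$. Take $C$, $X$ and the balanced measure from Lemma 4.5. Each positive atom of this measure equals $x^{(r)}$ for some $r\in C$ with $c_r>0$, and different atoms give different indices. The same holds for negative atoms and $c_r<0$.

By Lemma 4.6, at least four indices in $C$ are components of $G$. They induce the same distribution on $X$, which proves (c). Lemma 4.6 also shows that $G$ or $G'$ has at least six components, which is impossible if $k\le5$. This proves sufficiency in (a). Necessity follows from Lemma 4.3.

*Part (b).* The case $m=2$ follows from Lemma 4.3. For $m\ge3$, take the distinct mixtures $G_+,G_-\in\mathcal M_6\subseteq\mathcal M_k$ of Section 5. Let $S$ be a slate, and let $h=|S\setminus\{1,2\}|$.

* If $S$ contains neither 1 nor 2, every component is uniform on $S$.
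* If $S$ contains exactly one of them, $q_{a,b}(\cdot|S)$ depends only on $a$ or only on $b$. In both columns of the table, each coordinate takes the values $1,2,2,3,3,4$. The averages therefore agree.
* If $S$ contains both, consider the row with $a+b=v$. In either column, the two entries of this row add up to $(v,v)$. The row thus contributes $v/(6(v+h))$ to each of the classes 1 and 2, and $2/(6(v+h))$ to every other class of $S$.

Hence $G_+$ and $G_-$ give the same hard-label probabilities on every slate. ∎

## Appendix C Limitation

Our results concern exact probabilities and strictly positive class weights. They give neither sample complexity bounds nor an efficient estimator. In Theorem 4.7(a), the bound $k\le5$ and the slate size $2k$ are optimal, but we do not determine the smallest sufficient number of classes for $k=3,4,5$. We also do not settle the combined design of [5], in which short top-$\ell$ rankings and small $s$-way rankings are observed together.

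The account of earlier identifiability results has not been checked against the most recent literature. The proofs do not depend on that account, since the only external result they use is the Rado–Horn theorem stated in Appendix B.1.
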